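\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[scale=0.76]{geometry}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{exam}{Example}
\newtheorem{coro}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{Fact}{Fact}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rmd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}

\title{Single Crossing, Interdependence and the Limits of Monotone Perfection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{HSX} prove that increasing differences and supermodularity yield a perfect monotone equilibrium. We prove a converse for Bayesian games with finite actions. A cone of continuous interim payoffs that contains the type-independent, additively separable ones guarantees such an equilibrium only if all its members have both properties. Adding one ray to the payoffs with these properties can destroy every perfect equilibrium, monotone or not, pure or mixed. Here, as in their definition, trembles converge type by type. We also give a zero-sum $2\times2$ game with independent types and analytic payoffs that satisfies single crossing and has no perfect equilibrium. For independent uniform types on $[0,1]$ and arbitrary finite action lattices, single crossing and quasi-supermodularity guarantee a perfect equilibrium exactly when each type enters the opponents' payoffs through a finite-dimensional space of functions. In that case every game has a pure one.
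\end{abstract}

\section{Introduction}

Monotone methods are a principal source of pure strategy equilibria in Bayesian games. With interdependent values or correlated types, such equilibria need not exist, even when actions are finite and types are atomless \citep{RR1982}. \cite{A2001}, \cite{M2003} and \cite{R2011} restore existence under two ordinal conditions on interim payoffs: single crossing and quasi-supermodularity.

\cite{HSX} ask whether the equilibrium can be chosen admissible, or perfect in the spirit of \cite{S1975}. They show that it can under two cardinal conditions: increasing differences and supermodularity. In two examples, they replace one cardinal condition by its ordinal counterpart, and no perfect monotone equilibrium exists.

These results leave two ways in which their theorem might be improved. Many classes of payoffs lie between the cardinal and the ordinal conditions, and one of them might suffice. Moreover, both of their examples have a pure perfect equilibrium, which merely fails to be increasing. So the ordinal conditions might still deliver pure strategies that are robust to trembles. This paper shows that neither improvement is possible.

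A simple game illustrates the difficulty. Two players have independent types $t_1\sim U[-1,1]$ and $t_2\sim U[-1,2]$. They play matching pennies for the stake $e^{t_1^2t_2^2}$, with a side payment that makes it an equilibrium for each to play the sign of her type. Against a cutoff strategy, all types of a player agree on which action is better, so single crossing holds. Every equilibrium requires the types $t_1$ and $-t_1$ to choose opposite actions on average. Yet these types have the same payoffs, and any tremble of player~2 gives almost all of them a strict preference. The game therefore has no perfect equilibrium (Example~\ref{exam-main}).

Theorem~\ref{thm-domain} shows that the cardinal conditions are necessary. Fix any finite action lattice and any type cube. Consider a class of continuous interim payoffs that is closed under scaling and contains the type-independent, additively separable payoffs. It guarantees a perfect monotone equilibrium if and only if each of its members has increasing differences and is supermodular. The class need not be closed under addition, because the trembles form the sums. If the class contains all continuous payoffs with the two properties and at least one more, then it does not guarantee any perfect equilibrium.

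We then ask what the ordinal conditions contribute once monotonicity is dropped from the conclusion. Theorem~\ref{thm-embed} embeds an arbitrary game with one-dimensional types and a bounded positive density in a game with multidimensional actions that satisfies them. Every admissible equilibrium of the larger game induces an equilibrium of the original one. Consequently, the ordinal conditions do not guarantee a pure admissible equilibrium. With the singular priors allowed by \cite{R2011}, they do not guarantee any admissible equilibrium.

Theorem~\ref{thm-rank} gives the exact boundary for perfection with independent uniform types on $[0,1]$. Suppose that each player's type enters the others' payoffs through a given closed space of functions. If all these spaces are finite-dimensional, every finite-action game has a pure perfect equilibrium. If one is infinite-dimensional, some game satisfying the ordinal conditions has no perfect equilibrium. Thus, the ordinal conditions guarantee perfection only where it is guaranteed without them. The two examples of \cite{HSX} have polynomial payoffs, which explains why pure perfect equilibria survive in them.

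Our paper is related to the literature on refinements in Bayesian games. \cite{BFV2016} define perfection by convergence of behavior strategies type by type, and prove existence for finite actions and countable types. We use this mode of convergence, as do \cite{HSX}. We know of no earlier example in which existence fails with finite actions and independent types. \cite{CN2021} proves general existence results using weak convergence of distributional strategies. Our nonexistence results for mixed perfect equilibria do not apply to that notion, although Example~\ref{exam-main} excludes pure limits under weak convergence as well. Pure perfect equilibria are studied by \cite{Rath1994} and \cite{SZ2020} in large games, and by \cite{CKK} in games with complementarities.

A second related literature concerns ordinal and cardinal complementarity. \cite{MS1994} characterize the cardinal conditions as the ordinal ones made robust to adding linear functions, and \cite{QS2012} study when sums preserve single crossing. Theorem~\ref{thm-domain} is an equilibrium counterpart of the former result. A third concerns purification. \cite{HS2019} characterize the information structures on which all finite-action games have a pure equilibrium, and Theorem~\ref{thm-rank} addresses the corresponding question for perfection. Our constructions use two earlier devices. Matching pennies with a kernel that forces every type to randomize goes back to \cite{RR1982}. The use of incomparable actions whose meet and join are dominated comes from \citet[Example~1]{HSX}.

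Section~\ref{sec-model} sets out the model, Section~\ref{sec-results} states the results, and Section~\ref{sec-conclusion} concludes. The proofs are in the appendix.

\section{Bayesian Games}\label{sec-model}

A Bayesian game consists of the following objects.

\begin{itemize}
\item The players are $i=1,\dots,n$, with $n\ge2$. The action set $A_i$ is a finite sublattice of a Euclidean space, and the type space $T_i$ is a compact Euclidean cube. Both carry the product order.
\item The common prior $\lambda$ has a density, except in Corollary~\ref{coro-adm}(2).
\item The payoff $u_i(a,t)$ is bounded and Borel measurable.
\end{itemize}

A strategy $g_i$ measurably assigns a probability $g_i(t_i,a_i)$ to each action at each type. It is \emph{completely mixed} if all these probabilities are positive. It is \emph{monotone} if it is pure and weakly increasing. The interim payoff is
\[
V_i(a_i,t_i;g_{-i})=\int_{T_{-i}}\sum_{a_{-i}}u_i(a,t)\prod_{j\ne i}g_j(t_j,a_j)\rmd\lambda(t_{-i}\mid t_i),
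\]
and $\BR_i(t_i,g_{-i})$ is the set of its maximizers. A profile $g$, pure or mixed, is an \emph{equilibrium} if $\supp g_i(t_i)\subseteq\BR_i(t_i,g_{-i})$ for each $i$ and almost all $t_i$.

\begin{defn}
Let $W\colon A_i\times T_i\to\bR$.
\begin{enumerate}
\item $W$ has \emph{increasing differences} if $W(b,t)-W(a,t)$ is weakly increasing in $t$ whenever $a<b$. It satisfies \emph{single crossing} if this difference, once nonnegative (positive), is nonnegative (positive) at all higher types.
\item $W$ is \emph{supermodular} if $W(a\vee b,t)-W(a,t)\ge W(b,t)-W(a\wedge b,t)$ for all $a,b,t$. It is \emph{quasi-supermodular} if the left side is nonnegative (positive) whenever the right side is.
\end{enumerate}
Player $i$ satisfies the \emph{cardinal conditions} if $V_i(\cdot,\cdot\,;g_{-i})$ has increasing differences and is supermodular for every monotone $g_{-i}$. She satisfies the \emph{ordinal conditions} if the same holds for single crossing and quasi-supermodularity. A game satisfies these conditions if every player does.
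\end{defn}

An action is \emph{weakly dominated} at $t_i$ if some mixed action gives a weakly higher interim payoff against every $g_{-i}$, and a strictly higher one against some $g_{-i}$. A profile is \emph{admissible} if almost no type puts weight on a weakly dominated action.

\begin{defn}\label{def-perfect}
A profile $g$ is a \emph{perfect equilibrium} if there are completely mixed profiles $g^k$ such that, for each $i$ and almost all $t_i$,
\begin{enumerate}
\item $g_i^k(t_i)\to g_i(t_i)$; and
\item $\supp g_i(t_i)\subseteq\BR_i(t_i,g^k_{-i})$ for all $k$ beyond some threshold, which may depend on $t_i$.
\end{enumerate}
\end{defn}

By dominated convergence, such a profile is an equilibrium. For pure $g$, this is Definition~5 of \cite{HSX}. Given (1), condition (2) says that the weight $g_i^k(t_i)$ puts on best responses tends to one, in line with \cite{BFV2016}. We use two known results.

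\begin{Fact}[\citealp{A2001,M2003,R2011}]\label{fact-ordinal}
A game satisfying the ordinal conditions has a monotone equilibrium. This remains true without a density if each $T_i=[0,1]$ and the marginals are atomless \citep[Theorem~4.1 and Proposition~4.4]{R2011}.
\end{Fact}

\begin{Fact}[{\citealp[Theorem~1]{HSX}}]\label{fact-cardinal}
A game satisfying the cardinal conditions has a perfect monotone equilibrium.
\end{Fact}

\section{Main Results}\label{sec-results}

We begin with the example from the introduction. We then characterize the classes of interim payoffs for which Fact~\ref{fact-cardinal} holds. The last two subsections study admissibility and perfection under the ordinal conditions.

\subsection{Single crossing without a perfect equilibrium}

\begin{exam}\label{exam-main}
There are two players, with independent types $t_1\sim U[-1,1]$ and $t_2\sim U[-1,2]$. Both have the action set $\{-1,1\}$. The game is zero-sum, with
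\[
u_1(a,t)=-u_2(a,t)=a_1a_2\,e^{t_1^2t_2^2}-\frac{a_1}{3}\int_1^2e^{t_1^2s^2}\rmd s .
\]
\end{exam}

\begin{claim}\label{claim-main}
\begin{enumerate}
\item The game satisfies the ordinal conditions, and playing the sign of one's type is an admissible monotone equilibrium.
\item The game has no perfect equilibrium, pure or mixed.
\item Let $g^k$ be completely mixed profiles in which almost every type puts weight at most $\epsilon_k\to0$ on actions that are not best responses. If $g^k$ converges weak* to an equilibrium, then almost every type of player~1 randomizes equally in the limit.
\end{enumerate}
\end{claim}

\begin{rmk}
The example can be written with private values. Give the types a density proportional to $e^{t_1^2t_2^2}$, and let $u_1=a_1(a_2-\bE[\sgn t_2\mid t_1])$ and $u_2=-a_1a_2$. Interim preferences are unchanged. The proof also works with the exponent $\delta t_1^2t_2^2$ for any $\delta>0$. As $\delta\to0$, the payoffs converge uniformly to those of a type-independent game, to which Fact~\ref{fact-cardinal} applies.
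\end{rmk}

\subsection{Necessity of increasing differences and supermodularity}

Fix a finite sublattice $A\subseteq\bR^d$ and a cube $T=[0,1]^l$. Let $\cS$ be the set of continuous functions on $A\times T$ that have increasing differences and are supermodular. Let $\cL\subseteq\cS$ consist of the functions $(a,t)\mapsto\sum_{r=1}^dp_r(a_r)$, where $a_r$ is the $r$th coordinate of $a$.

\begin{defn}
A \emph{domain} is a set $\cD\supseteq\cL$ of continuous functions on $A\times T$ that is closed under multiplication by positive numbers. A \emph{$\cD$-game} is a game in which
\begin{itemize}
\item $A_1=A$, $T_1=T$, and $V_1(\cdot,\cdot\,;g_{-1})\in\cD$ for every monotone $g_{-1}$; and
\item every other player satisfies the cardinal conditions.
\end{itemize}
\end{defn}

Only one player's hypotheses are changed, which makes the negative statements below stronger.

\begin{thm}\label{thm-domain}
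Let $\cD$ be a domain.
\begin{enumerate}
\item Every $\cD$-game has a perfect monotone equilibrium if and only if $\cD\subseteq\cS$. When the inclusion fails, there is a counterexample with two players.
\item If $\cD\supsetneq\cS$, then some four-player $\cD$-game has no perfect equilibrium, pure or mixed.
\end{enumerate}
The counterexamples have independent uniform types and continuous payoffs.
\end{thm}

For instance, let $A=\{0,1\}$, $T=[0,1]$ and $W(a,t)=a(1-\delta t)$, with $0<\delta<1$. Under $W$, every type strictly prefers the high action. Even so, adding the positive multiples of $W$ to $\cS$ admits a game with no perfect equilibrium.

In the proof, $W$ is player~1's payoff against dominated actions of player~2. A monotone strategy cannot combine these actions with those that player~2 uses in equilibrium. A tremble must combine them, so $W$ breaks player~1's ties. Player~2's equilibrium actions supply the separable term that turns a violation of the cardinal conditions into non-monotone behavior.

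\subsection{Admissibility under the ordinal conditions}

Let $G$ be any game in which each $T_i=[0,1]$ and the density is bounded and positive. Label the actions so that $A_i=\{1,\dots,K_i\}$, and scale payoffs so that $|u_i|\le1$. Define a game $G^*$ with the same types and prior, and with action sets $A_i\times\{0,1\}^2$. For an action $(a_i,e_{i1},e_{i2})$, write
\[
x_i=e_{i1}-e_{i2},\qquad \rho_i=\iota_iK_ix_i+a_i,\qquad X_{-i}=\prod_{j\ne i}x_j,
\]
where $\iota_1=-1$ and $\iota_i=1$ for $i\ge2$. The payoffs in $G^*$ are
\begin{equation}\label{eq-star}
u_i^*=4X_{-i}\,\rho_i+|X_{-i}|\bigl(|x_i|+u_i(a,t)\bigr).
\end{equation}
A profile in $G^*$ \emph{projects} to the profile in $G$ given by its marginals on the sets $A_i$.

\begin{thm}\label{thm-embed}
\begin{enumerate}
\item The game $G^*$ satisfies the ordinal conditions.
\item The actions with $x_i=0$ are weakly dominated at every type. The projections of the equilibria of $G^*$ that avoid these actions are exactly the equilibria of $G$.
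\end{enumerate}
\end{thm}

Hence failures of existence in unrestricted games reappear under the ordinal conditions as soon as admissibility is required.

\begin{coro}\label{coro-adm}
There are games with types in $[0,1]$ that satisfy the ordinal conditions, and so have a monotone equilibrium, of each of the following kinds.
\begin{enumerate}
\item There are two players with independent uniform types and analytic payoffs, and no pure equilibrium is admissible.
\item The prior has atomless marginals but no density, and no equilibrium, pure or mixed, is admissible.
\end{enumerate}
\end{coro}

\subsection{Interdependence and the existence of perfect equilibrium}

In this subsection, types are independent and uniform on $[0,1]$. For each $i$, fix a linear space $\Phi_i$ of bounded Borel functions on $[0,1]$ that contains the constants and is closed under uniform convergence. Its dimension is counted modulo equality almost everywhere.

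\begin{defn}
A game is a \emph{$\Phi$-game} if the function $t_i\mapsto u_j(a,t_i,t_{-i})$ belongs to $\Phi_i$ for all $j\ne i$, all $a$ and all $t_{-i}$.
\end{defn}

The action lattices are arbitrary, and so is the dependence of a player's payoff on her own type. Private values correspond to $\Phi_i$ being the constants.

\begin{thm}\label{thm-rank}
For any $n\ge2$, the following are equivalent.
\begin{enumerate}
\item Every $\Phi_i$ is finite-dimensional.
\item Every $\Phi$-game has a pure perfect equilibrium.
\item Every $\Phi$-game satisfying the ordinal conditions has a perfect equilibrium, pure or mixed.
\end{enumerate}
\end{thm}

By contrast, the cardinal conditions give existence for every choice of the spaces $\Phi_i$.

\begin{rmk}
\begin{enumerate}
\item Games with payoffs polynomial in the types satisfy (1) for suitable $\Phi_i$. The analytic payoffs of Example~\ref{exam-main} therefore cannot be replaced by polynomials.
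\item Let $\Phi_i$ be the bounded functions that are constant on the cells of a countable Borel partition. Pure equilibria then always exist, by purification on each cell. Perfect equilibria always exist only if each partition has finitely many cells of positive measure.
\end{enumerate}
\end{rmk}

\section{Conclusion}\label{sec-conclusion}

With finite actions, increasing differences and supermodularity describe the largest domain that guarantees a perfect monotone equilibrium. They also secure the existence of a perfect equilibrium in the first place, which fails on every larger domain. Single crossing and quasi-supermodularity cannot take over this role. We have not determined whether two players suffice in Theorem~\ref{thm-domain}(2), or which domains on a general lattice guarantee an admissible monotone equilibrium.

\appendix
\section{Proofs}

We use two standard facts.
\begin{itemize}
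\item[(M)] If all moments of a bounded measurable function on a compact interval vanish, then it is zero almost everywhere. In particular, a function on a symmetric interval whose even moments vanish is odd.
\item[(L)] Given a mixed strategy on an atomless space with finitely many actions, and finitely many bounded measurable functions of the action and the type, some pure strategy gives each function the same integral. This consequence of Lyapunov's theorem is due to \cite{DWW}. In particular, a set can be split into two parts that each carry half of finitely many given integrals.
\end{itemize}

\subsection{Proof of Claim~\ref{claim-main}}

Identify strategies with their mean actions $x(t_1),y(t_2)\in[-1,1]$. Up to a term that she does not control, player $i$'s interim payoff is $a_iD_i$, where
\[
D_1(t;y)=\frac13\int_{-1}^2e^{t^2s^2}\bigl(y(s)-\sgn s\bigr)\rmd s,
\qquad
D_2(s;x)=-\frac12\int_{-1}^1e^{t^2s^2}x(t)\rmd t .
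\]
Both expressions are even, entire functions of the player's own type.

\medskip\noindent\textbf{1.} If $y$ is monotone with cutoff $z$, then $D_1$ has the sign of $-z$ at every type. If $x$ is monotone with cutoff $z$, then $D_2$ has the sign of $z$ at every type. This gives single crossing, and quasi-supermodularity is automatic with two actions. The cutoffs $(0,0)$ form an equilibrium. Each action is the unique best response to some constant strategy, so no action is dominated.

\medskip\noindent\textbf{2.} Player~1's ex ante payoff is
\[
U(x,y)=\frac16\iint e^{t^2s^2}x(t)\bigl(y(s)-\sgn s\bigr)\rmd t\rmd s .
\]
In an equilibrium, $U(x,y)\ge U(0,y)=0=U(x,\sgn)$. Since $y$ minimizes $U(x,\cdot)$, the strategy $\sgn$ is also a best response to $x$. Hence $D_2(s;x)\sgn s\ge0$ almost everywhere. As $D_2$ is even and continuous, it vanishes on $[-1,1]$. Its Taylor coefficients are nonzero multiples of the even moments of $x$. By (M), \emph{$x$ is odd in every equilibrium}.

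Let $y^k$ be completely mixed, and extend $y^k-\sgn$ by zero to $[-2,2]$. This function is zero on $[-2,-1)$ and negative on $(1,2]$, so it is not odd. By (M), $D_1(\cdot\,;y^k)$ is not identically zero, and thus has finitely many zeros in $[-1,1]$. Given a sequence $(y^k)$, for almost every $t$ the types $t$ and $-t$ therefore have the same unique best response to each $y^k$. In a perfect equilibrium, $x$ would be even with values in $\{-1,1\}$. Such a function is not odd.

\medskip\noindent\textbf{3.} By the preceding paragraph, $|x^k(t)-x^k(-t)|\le2\epsilon_k$ almost everywhere. The weak* limit is even. It is also odd, so it is zero. \qed

\subsection{Proof of Theorem~\ref{thm-domain}}

If $\cD\subseteq\cS$, then Fact~\ref{fact-cardinal} applies. Otherwise, fix $W\in\cD\setminus\cS$. Step~1 localizes the violation. Steps~2 and~3 construct a two-player game in which perfection forces non-monotone play. Step~4 adds two players who have no perfect equilibrium once that play occurs.

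\medskip\noindent\textbf{Step 1.} We find actions $a,b$ and open cubes $J,J'\subseteq T$ with the following properties. Every point of the closure of $J$ is strictly below every point of the closure of $J'$ in each coordinate. The order interval $Q=\{c\in A:a\wedge b\le c\le a\vee b\}$ equals $\{a\wedge b,a,b,a\vee b\}$. Finally, with $\Delta(t)=W(a,t)-W(b,t)$, one of two cases holds.
\begin{itemize}
\item[(I)] $a<b$, and $\Delta(t)<\Delta(t')$ for all $t\in J$ and $t'\in J'$.
\item[(II)] $a$ and $b$ are incomparable, $\Delta(t)\le\Delta(t')$ for all $t\in J$ and $t'\in J'$, and
\begin{equation}\label{eq-sub}
W(a\vee b,t)-W(a,t)<W(b,t')-W(a\wedge b,t')\quad\text{for all }t,t'\in J\cup J'.
\end{equation}
\end{itemize}

Suppose that increasing differences fails. By telescoping along a maximal chain, it fails for some $a<b$ with no action strictly between them. By continuity, the two types involved can be taken interior and strictly ordered in each coordinate. Small cubes around them give (I).

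Otherwise supermodularity fails at some interior type $t_0$. Choose a violating pair $a,b$ for which $Q$ has the fewest elements. Recall that $A$ is distributive. If $a\wedge b<c<a$, then the supermodular inequality for $(a,b)$ is the sum of those for $(c,b)$ and $(a,c\vee b)$, and both pairs have smaller order intervals. So there is no such $c$, and likewise for $b$. Every $c\in Q$ equals $(c\wedge a)\vee(c\wedge b)$, so $Q$ has four elements.

On a small open cube around $t_0$, inequality \eqref{eq-sub} holds for all pairs of types, and also holds with $a$ and $b$ interchanged. If $\Delta$ is constant on this cube, take any strictly ordered $J,J'$ inside it. If not, it contains strictly ordered points at which $\Delta$ differs, because any two of its points have a common strict upper bound in it. Take small cubes around these points, and interchange $a$ and $b$ if necessary. This gives (II).

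\medskip\noindent\textbf{Step 2.} Choose a coordinate $r$ with $b_r>a_r$, and let $\beta(c)=\mathbf 1\{c_r\ge b_r\}$. In case (II), choose $r'$ with $a_{r'}>b_{r'}$, and let $\alpha(c)=\mathbf 1\{c_{r'}\ge a_{r'}\}$. In case (I), let $\alpha=1-\beta$. In both cases, $(\alpha,\beta)$ equals $(1,0)$ at $a$ and $(0,1)$ at $b$. In case (II), it equals $(0,0)$ at $a\wedge b$ and $(1,1)$ at $a\vee b$.

Let $P(c)$ be $-3$ times the number of coordinates in which $c$ is not between $a\wedge b$ and $a\vee b$. Then $P,\alpha,\beta\in\cL$, and $P$ vanishes exactly on $Q$. Let $w$ be a continuous probability density on $T$ that is positive exactly on $J\cup J'$ and gives each cube mass $1/2$. For part~2 of the theorem in case (II), let $\tau$ be a continuous increasing function equal to $0$ on $J$ and $1$ on $J'$. In all other situations, let $\tau=0$. In either event, $\tau(t)\alpha(c)$ belongs to $\cS$.

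Player~1 has a uniform type $t\in T$ and chooses $c\in A$. Player~2 has an independent uniform type in $[0,1]$, and chooses $(y_1,y_2,z,e_1,e_2)\in\{-1,1\}^2\times\{0,1\}^3$. The payoffs are
\begin{align*}
u_1&=\begin{cases}
P(c)+y_1\alpha(c)+y_2\beta(c)+z\tau(t)\alpha(c)&\text{if }(e_1,e_2)=(1,0),\\
W(c,t)&\text{if }(e_1,e_2)=(0,1),\\
0&\text{otherwise},
\end{cases}\\
u_2&=e_1-e_2-z-w(t)\Bigl[y_1\bigl(\alpha(c)-\tfrac12\bigr)+y_2\bigl(\beta(c)-\tfrac12\bigr)\Bigr].
\end{align*}
A monotone strategy of player~2 cannot use both $(e_1,e_2)=(1,0)$ and $(0,1)$. Against it, $V_1$ is either a nonnegative multiple of $W$, or a member of $\cL$ plus a nonnegative multiple of $\tau\alpha$. Player~2's payoff is linear in her action and independent of her type. Thus, this is a $\cD$-game in each part of the theorem.

\medskip\noindent\textbf{Step 3.} Let $g$ be a perfect equilibrium with approximating sequence $g^k$. We discard the null set of types at which Definition~\ref{def-perfect} fails. Player~2 chooses $(e_1,e_2)=(1,0)$ and $z=0$. The penalty $P$ then confines player~1 to $Q$.

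Let $\bar y_1,\bar y_2$ be the means of $y_1,y_2$. Let $\bar\alpha,\bar\beta$ be the means of $\alpha-\frac12$ and $\beta-\frac12$ under $g_1$ when $t$ has density $w$. Player~2's optimality gives $\bar y_1\bar\alpha+\bar y_2\bar\beta=-|\bar\alpha|-|\bar\beta|$. Each type of player~1 does at least as well as by mixing $a$ and $b$ equally, so the same sum is nonnegative. Hence $\bar\alpha=\bar\beta=0$.

For $c\in Q$, we have
\[
V_1(c,t;g_2^k)=p_k\alpha(c)+q_k\beta(c)+\zeta_k\tau(t)\alpha(c)+\epsilon_kW(c,t),
\]
where $p_k,q_k\in\bR$ and $\zeta_k,\epsilon_k>0$. In case (II), suppose that types $t,t'\in J\cup J'$ use $a\vee b$ and $a\wedge b$, respectively. For large $k$,
\[
q_k+\epsilon_k\bigl[W(a\vee b,t)-W(a,t)\bigr]\ge0\ge q_k+\epsilon_k\bigl[W(b,t')-W(a\wedge b,t')\bigr],
\]
which contradicts \eqref{eq-sub}. So one of these two actions has probability zero under $w$. Their probabilities differ by $\bar\alpha+\bar\beta=0$, so both do. In both cases, therefore, $a$ and $b$ each have probability $1/2$ under $w$.

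In case (II), a monotone strategy that takes only the incomparable values $a,b$ almost everywhere on $J\cup J'$ is almost everywhere constant there, since $J$ lies below $J'$. Hence $g_1$ is not monotone.

Now suppose that case (I) holds or that $\tau\ne0$. The advantage of $a$ over $b$ is
\[
p_k-q_k+\zeta_k\tau(t)+\epsilon_k\Delta(t),
\]
which is strictly larger on $J'$ than on $J$. If a positive mass of types in $J$ used $a$, then almost all types in $J'$ would use only $a$, and its probability would exceed $1/2$. Thus,
\begin{equation}\label{eq-reversal}
g_1=b\ \text{on }J\quad\text{and}\quad g_1=a\ \text{on }J'\qquad\text{almost everywhere}.
\end{equation}
Since $b\not\le a$, again $g_1$ is not monotone. This proves part~1. It also shows that \eqref{eq-reversal} holds in every perfect equilibrium of the game built for part~2.

\medskip\noindent\textbf{Step 4.} Define the continuous function
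\[
Z(c,t)=1+2w(t)\beta(c)\bigl(\mathbf 1_{J'}(t)-\mathbf 1_J(t)\bigr),
\]
and let $\bar Z(g_1)$ be its expectation. As $\beta$ is increasing, $\bar Z(g_1)\ge1$ for monotone $g_1$. Under \eqref{eq-reversal}, $\bar Z(g_1)=0$.

Add players 3 and 4, with independent uniform types in $[0,1]$ and actions in $\{-1,1\}$. They do not affect the first two players. Their payoffs are
\[
u_3=a_3\Bigl(a_4e^{t_3t_4}-\int_{1/2}^1e^{t_3s}\rmd s+6t_3Z(c,t)\Bigr),\qquad
u_4=a_4\Bigl(-a_3e^{t_3t_4}+6t_4Z(c,t)\Bigr).
\]
In each bracket, the terms without $Z$ have total derivative in the player's own type smaller than $6$ in absolute value. Both players therefore have increasing differences whenever $g_1$ is monotone, and we still have a $\cD$-game.

Suppose that this game has a perfect equilibrium. Its first two components are perfect in the two-player game, so $\bar Z(g_1)=0$. Let $x,y$ be the mean actions of players 3 and 4, and let $y^\circ=\mathbf 1_{(1/2,1]}$. Then $(x,y)$ is a saddle point of
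\[
U(x,y)=\iint e^{t_3t_4}x(t_3)\bigl(y(t_4)-y^\circ(t_4)\bigr)\rmd t_3\rmd t_4 .
\]
Since $U(x,y)\ge U(0,y)=0=U(x,y^\circ)$, the strategy $y^\circ$ is a best response to $x$. It randomizes on $[0,\frac12]$, so $\int e^{t_3t_4}x(t_3)\rmd t_3=0$ for $t_4$ in that interval. By (M), $x=0$ almost everywhere.

Along the approximating sequence, player~3's interim payoff is $a_3$ times
\[
\int_0^1e^{t_3s}\bigl(y^k(s)-y^\circ(s)\bigr)\rmd s+6t_3\bar Z(g_1^k).
\]
If this entire function vanished identically, differentiating twice and applying (M) would give $y^k=y^\circ$ almost everywhere. That is impossible for a completely mixed strategy. So almost every type of player~3 has a unique best response for every $k$. Hence $|x|=1$ almost everywhere, a contradiction. \qed

\subsection{Proofs of Theorem~\ref{thm-embed} and Corollary~\ref{coro-adm}}

\begin{proof}[Proof of Theorem~\ref{thm-embed}]
\textbf{1.} Fix monotone strategies of player $i$'s opponents. No $x_j$ takes both values $1$ and $-1$, so $X_{-i}=s|X_{-i}|$ for a constant $s\in\{-1,1\}$. Let $\pi(t_i)=\bP(X_{-i}\ne0\mid t_i)$. Because the density is positive, $\pi$ is either zero everywhere or positive everywhere. In the first case, the interim payoff is zero.

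In the second case, the interim payoff is $\pi(t_i)(4s\rho_i+R)$, where $R\in[-1,2]$ depends only on $(a_i,x_i,t_i)$. The integer $\rho_i$ determines $(a_i,x_i)$. Hence every type ranks the actions exactly as the linear function $s\rho_i$ does. Single crossing and quasi-supermodularity follow.

\medskip\noindent\textbf{2.} Keep $a_i$ fixed, and replace $x_i=0$ by a fair lottery over $x_i=\pm1$. This raises the expectation of \eqref{eq-star} by $|X_{-i}|$, which proves the dominance claim. If nobody uses $x_j=0$, the interim payoff is
\[
4\mu_i(t_i)(\iota_iK_ix_i+a_i)+|x_i|+V_i(a_i,t_i;g_{-i}),
\]
where $\mu_i(t_i)=\bE[X_{-i}\mid t_i]$ and $g$ is the projection. In equilibrium, the optimal choice of $x_i$ gives $\iota_i\bE[\prod_jx_j]=\bE|\mu_i|$ for every $i$. Since $\iota_1=-\iota_2$, we obtain
\begin{equation}\label{eq-mu}
\mu_i=0\quad\text{almost everywhere, for every }i.
\end{equation}
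Thus, $g$ is an equilibrium of $G$. Conversely, appending fair lotteries over $x_i=\pm1$ to an equilibrium of $G$ gives \eqref{eq-mu}, and hence an equilibrium of $G^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro-adm}]
\textbf{1.} Let $G$ have independent uniform types, actions $\pm1$, and payoffs $u_1=-u_2=a_1a_2e^{t_1t_2}$. Either player can secure zero by mixing equally. So in equilibrium, player~1's mean action $x$ satisfies $\int e^{t_1t_2}x(t_1)\rmd t_1=0$ for almost all $t_2$. By (M), $x=0$. By Theorem~\ref{thm-embed}, $G^*$ has no pure admissible equilibrium.

\medskip\noindent\textbf{2.} There is a Bayesian game $H$ with finitely many players and actions, bounded Borel payoffs, standard Borel type spaces and a common prior that has no equilibrium in measurable mixed strategies (\citealp{Simon2003}; see also \citealp{Hellman2014}). Append an independent, payoff-irrelevant uniform variable to each type. This creates no equilibrium, since averaging over these variables would give one in $H$. We may then relabel each type space as $[0,1]$, with an atomless marginal. Label the actions by integers, and scale payoffs into $[-1,1]$.

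Let $G$ be a two-player game with independent uniform types in which player~2 has one action. Player~1 has actions $\{1,2\}$, and strictly prefers $2$ if $t_1<\frac12$ and $1$ otherwise. Put $Z=1+2a_1\sgn(t_1-\frac12)$. In $G^*$, the mean of $Z$ is at least one under every monotone strategy of player~1. By Theorem~\ref{thm-embed}, it is zero in every admissible equilibrium.

Let two separate groups play $G^*$ and $H$, with independence across the groups, and add $3a_iZ$ to the payoff of each player $i$ of $H$. Against monotone strategies, each such player's interim payoff is strictly increasing in her action. So the combined game satisfies the ordinal conditions. An admissible equilibrium of it would contain an equilibrium of $H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-rank}}

Clearly (2) implies (3). The first lemma below is a form of the lexicographic decomposition of \cite{BBD1991}. The second replaces weak convergence by convergence to a pure strategy, while keeping finitely many moments of each term fixed.

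\begin{lem}\label{lem-sign}
Every sequence $v^k$ in a finite-dimensional real vector space has a subsequence along which $\sgn\ell(v^k)$ is eventually constant for every linear functional $\ell$.
\end{lem}

\begin{proof}
We use induction on the dimension. The claim is clear if $v^k=0$ infinitely often. Otherwise, pass to a subsequence with $v^k/\|v^k\|\to v$. This settles every $\ell$ with $\ell(v)\ne0$. The remaining functionals factor through the quotient by $v$, where the induction hypothesis applies.
\end{proof}

\begin{lem}\label{lem-lift}
Consider strategies on $[0,1]$ with a finite action set. Let $M(h)=\int\sum_ah(t,a)\psi(t,a)\rmd t$, where $\psi$ is bounded and measurable with values in a Euclidean space. Suppose that completely mixed strategies $g^k$ converge weak* to $g$. Then there are a pure strategy $g'$ with $g'(t)\in\supp g(t)$, and completely mixed strategies $\hat g^k\to g'$ in $L^1$, such that $M(\hat g^k)=M(g^k)$ for all large $k$.
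\end{lem}

\begin{proof}
Let $S(t)=\supp g(t)$, and let $\cK$ be the set of strategies supported on $S$. By (L), applied also to the indicator of $a\notin S(t)$, there is a pure $g'\in\cK$ with $M(g')=M(g)$.

Let $\omega(t)$ be bounded, measurable and positive. A linear functional $\ell$ is constant on $M(\omega\cK)$ if and only if $\ell(\psi(t,\cdot))$ is constant on $S(t)$ for almost all $t$. This condition does not involve $\omega$. So the affine hulls of all the sets $M(\omega\cK)$ are parallel to one linear space $E$. Since $g(t)$ has full support on $S(t)$, the condition holds for every $\ell$ that is maximized over $M(\cK)$ at $M(g)$. Thus, $M(g)$ is in the relative interior of the convex set $M(\cK)$. Choose $r_0,\dots,r_{\dim E}\in\cK$ such that the points $M(r_j)-M(g)$ are the vertices of a simplex in $E$ with $0$ in its interior.

Write $g^k=o^k+\omega^kh^k$. Here $o^k$ is the part of $g^k$ outside $S$, the weight $\omega^k(t)=g^k(t,S(t))$ is positive, and $h^k\in\cK$. Weak* convergence gives $o^k\to0$ and $\omega^k\to1$ in $L^1$, and hence $M(\omega^kh^k)\to M(g)$. For fixed $\eta\in(0,\frac12)$, the vectors
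\[
M\bigl(\omega^k[(1-2\eta)g'+\eta g+\eta r_j]\bigr)-M(\omega^kh^k)
\]
lie in $E$ and converge to $\eta(M(r_j)-M(g))$. For large $k$, their convex hull contains $0$. Letting $\eta_k\to0$ slowly enough, we find convex combinations $r^k$ of the $r_j$ such that
\[
\hat g^k=o^k+\omega^k\bigl[(1-2\eta_k)g'+\eta_kg+\eta_kr^k\bigr]
\]
satisfies $M(\hat g^k)=M(g^k)$. This strategy is completely mixed and converges to $g'$ in $L^1$.
\end{proof}

\begin{proof}[Proof that (1) implies (2)]
Choose an $L^2$-orthonormal basis of each $\Phi_i$. Let $M_i(g_i)$ list the inner products of the functions $g_i(\cdot,a_i)$ with this basis. In the integral defining $V_j$, we may replace each $g_i(\cdot,a_i)$ by its projection on $\Phi_i$, one player at a time. So for each $(a_j,t_j)$, the payoff $V_j(a_j,t_j;g_{-j})$ is a linear functional of the finite-dimensional vector $\bigotimes_{i\ne j}M_i(g_i)$.

Games with finite actions, independent types and bounded measurable payoffs have mixed equilibria \citep{MW1985}. Apply this to the game in which each chosen action is replaced, with probability $1/k$, by a uniformly random one. We obtain completely mixed profiles $g^k$ in which almost every type puts weight at most $1/k$ outside $\BR_i(t_i,g^k_{-i})$.

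By Lemma~\ref{lem-sign}, along a subsequence, $\BR_i(t_i,g_{-i}^k)$ is eventually equal to a set $B_i(t_i)$, for every $i$ and $t_i$. Along a further subsequence, $g^k$ converges weak* to a profile $g$. By dominated convergence, $\supp g_i(t_i)\subseteq B_i(t_i)$ almost everywhere.

Lemma~\ref{lem-lift} gives a pure profile $g'$ and completely mixed profiles $\hat g^k$, which converge to $g'$ almost everywhere along a subsequence. For large $k$, the profiles $\hat g^k$ and $g^k$ have the same moments, and hence the same best responses. Since $g_i'(t_i)\in B_i(t_i)$ almost everywhere, $g'$ is perfect.
\end{proof}

\begin{proof}[Proof that (3) implies (1)]
Suppose that $\Phi_1$, say, is infinite-dimensional. It suffices to construct a two-player counterexample, since further players can be given constant payoffs and no influence. In this game, player~2 makes two choices. Optimality of the first forces each fixed moment of player~1's trembles to become negligible relative to the whole sequence of moments. This prevents the best response in the second choice from converging.

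\medskip\noindent\textbf{Step 1.} We construct disjoint Borel sets $E_1,E_2,\dots\subseteq[0,1]$, functions $\varphi_m\in\Phi_1$ with $|\varphi_m|\le1$, numbers $\gamma_m\in(0,1]$, and Borel maps $\sigma\colon[0,1]\to\{-1,1\}$ and $q\colon[0,1]\to(0,1)$. With $E_m(p)=\{t\in E_m:q(t)<p\}$, they will satisfy, for all $p\in[0,1]$ and $1\le j<m$,
\begin{equation}\label{eq-shell}
\Leb(E_m(p))=p\Leb(E_m),\qquad\int_{E_m(p)}\sigma\varphi_j=0,\qquad\int_{E_m(p)}\sigma\varphi_m=p\gamma_m .
\end{equation}

Suppose inductively that $\Phi_1$ is infinite-dimensional on the complement of $E_1\cup\dots\cup E_{m-1}$. Pick $m$ members that are linearly independent there. By (L), split the complement into two parts that each carry half of their Gram matrix. Then $\Phi_1$ has dimension at least $m$ on both parts, and infinite dimension on at least one. Keep such a part for the later stages, and call the other $E_m$.

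Choose $\varphi_m\in\Phi_1$ with $|\varphi_m|\le1$ that is orthogonal on $E_m$ to $\varphi_1,\dots,\varphi_{m-1}$ and has $\gamma_m=\int_{E_m}\varphi_m^2>0$. View $\varphi_m$ as the mean of a lottery over $\pm1$. Then (L) gives $\sigma$ on $E_m$ with $\int_{E_m}\sigma\varphi_j=\int_{E_m}\varphi_m\varphi_j$ for $j\le m$. Finally, halve $E_m$ repeatedly with respect to the integrals of $1,\sigma\varphi_1,\dots,\sigma\varphi_m$, and let the successive halves define the binary digits of $q$. After a change on a null set, $0<q<1$. This gives \eqref{eq-shell} for dyadic $p$, and hence for all $p$. Outside $\bigcup_mE_m$, define $\sigma$ and $q$ to be constant.

\medskip\noindent\textbf{Step 2.} We define a game $G$. Player~1's actions are $-1,0,1$ and a fourth action $*$. Player~2 chooses $(y,z)\in\{0,1\}\times\{-1,1\}$. Let $\theta=2^{-m}(1+q)$ on $E_m$, and let $\theta=2$ elsewhere. Put
\[
u_1=\begin{cases}
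0&\text{if }a_1=0,\\
y-\theta(t_1)&\text{if }a_1=\sigma(t_1),\\
-1&\text{otherwise}.
\end{cases}
\]
Let $c_1=1$ and $c_{j+1}=\gamma_jc_j/2$. Then $\sum_jc_j\le2$ and $\sum_{j>m}c_j^2<\gamma_mc_m^2$. Define
\[
f_0=\mathbf 1\{a_1=*\},\qquad
f_j=\begin{cases}c_ja_1\varphi_j(t_1)&\text{if }a_1\ne*,\\0&\text{if }a_1=*,\end{cases}\quad(j\ge1),\qquad
h=\sum_{j\ge1}c_jf_j .
\]
From the binary digits of $t_2$, construct independent random variables $N,\kappa,\xi_0,\xi_1,\dots$. Here $\bP(N=j)=2^{-j-1}$ for $j\ge0$, and the others are uniform on $[-1,1]$. Put
\[
u_2=-y\bigl[(1-|\kappa|)h+\kappa f_N\bigr]+z\sum_{j\ge0}\xi_jf_j .
\]
The series converge uniformly, and $u_1$ does not depend on $t_2$. So $G$ is a $\Phi$-game.

We claim that $Y=\bP(y=1)$ is zero in every equilibrium of $G$. Otherwise, $2^{-m}<Y\le2^{-m+1}$ for some $m\ge1$. Up to a null set, player~1 then chooses $\sigma(t_1)$ on $E_m(2^mY-1)$ and on all $E_{m'}$ with $m'>m$, and chooses $0$ elsewhere. By \eqref{eq-shell}, $\bE f_j=0$ for $0\le j<m$. For $p>0$, playing $\sigma$ on a set $E_{m'}(p)$ contributes to $\bE h$ at least
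\[
p\Bigl(\gamma_{m'}c_{m'}^2-\sum_{j>m'}c_j^2\Bigr)>0 .
\]
Hence $\bE h>0$, and almost every type of player~2 with $N<m$ strictly prefers $y=0$. Thus, $Y\le\bP(N\ge m)=2^{-m}$, a contradiction.

\medskip\noindent\textbf{Step 3.} Relabel the actions, scale the payoffs, and form $G^*$ as in \eqref{eq-star}. It is a $\Phi$-game, and it satisfies the ordinal conditions by Theorem~\ref{thm-embed}. Suppose that it has a perfect equilibrium $g$, with approximating sequence $g^k$. Write $\bE^k$ for expectation under $g_1^k$.

An action with $x_i=0$ is never a best response to a completely mixed strategy, so $g$ avoids these actions. By Theorem~\ref{thm-embed} and Step~2, $y=0$ almost surely. By \eqref{eq-mu}, player~2 uses both $x_2=1$ and $x_2=-1$. Her payoff difference between them is a fixed nonzero multiple of $\bE^kx_1$, whatever her type and her choice of $(y,z)$. Hence $\bE^kx_1=0$ for all large $k$.

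For such $k$, let $F_j^k=\bE^k[|x_1|f_j]$. Complete mixing gives $F_0^k>0$, so $v^k=F^k/\|F^k\|_2$ is a unit vector in $\ell^2$ with $v_0^k>0$. The part of player~2's interim payoff that depends on $(y,z)$ is a positive multiple of
\[
-y\Bigl[(1-|\kappa|)\sum_{j\ge1}c_jv_j^k+\kappa v_N^k\Bigr]+z\,\Xi^k,\qquad\text{where }\Xi^k=\sum_{j\ge0}v_j^k\xi_j .
\]
The choice $y=0$ is eventually optimal for almost every type. So for every $j$ and almost every $\kappa$, we have $-\kappa v_j^k\le2(1-|\kappa|)$ for large $k$. Taking $\kappa$ close to $1$ and to $-1$ shows that $v_j^k\to0$ for each $j$. That is, $v^k\to0$ weakly in $\ell^2$.

Since $v_0^k>0$ and $\xi_0$ is atomless and independent of the other $\xi_j$, we have $\Xi^k\ne0$ almost surely. Perfection then requires a measurable function $z(t_2)\in\{-1,1\}$ such that, almost surely, $z=\sgn\Xi^k$ for all large $k$. Direct computation gives $\bE(\Xi^k)^2=\frac13$ and $\bE(\Xi^k)^4\le\frac13$, so H\"older's inequality gives $\bE|\Xi^k|\ge\frac13$. By the Cauchy--Schwarz inequality,
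\[
\bE[z\,\Xi^k]\ge\tfrac13-2\,\bP(z\ne\sgn\Xi^k)^{1/2}\longrightarrow\tfrac13 .
\]
On the other hand, $(\bE[z\xi_j])_{j\ge0}\in\ell^2$ by Bessel's inequality. Weak convergence then gives $\bE[z\,\Xi^k]=\sum_jv_j^k\,\bE[z\xi_j]\to0$. This contradiction completes the proof.
\end{proof}

\end{document}
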